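# Necessary and sufficient parameter conditions for an anchored algorithm for variational inequalities in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the anchored algorithm of Yao, Noor, Noor and Liou for a solvable variational inequality on a closed convex sunny nonexpansive retract. The Banach space is either 2-uniformly smooth, or uniformly convex with a uniformly Gâteaux differentiable norm. The operator $A$ is such that $I-\Lambda A$ is nonexpansive for some $\Lambda>0$. For step sizes in $[0,\Lambda]$ whose relaxed values have upper limit below $\Lambda$, we determine exactly which parameter sequences give, for all such problems, strong convergence to the sunny nonexpansive retraction of the anchor onto the solution set. The step sizes may tend to zero and need not vary slowly. Weak sequential continuity of the duality mapping is not assumed, and in the 2-uniformly smooth case no convexity of the norm is assumed.

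**AMS subject classifications:** 47J25, 47H06, 47H09, 49J40

**Key words:** variational inequality, accretive operator, sunny nonexpansive retraction, vanishing step size, strong convergence

## 1. Introduction

Let $E$ be a real smooth Banach space with duality mapping $J$, let $C\subset E$ be nonempty, closed and convex, and let $A:C\to E$. We consider the problem of finding $x^*\in C$ with
$$\langle Ax^*,J(x-x^*)\rangle\ge0\quad\text{for all }x\in C, \tag{1}$$
and write $S(C,A)$ for its solution set. In a Hilbert space, (1) is the classical variational inequality. The operator $A$ is called $\alpha$-inverse strongly accretive, where $\alpha>0$, if
$$\langle Ax-Ay,J(x-y)\rangle\ge\alpha\|Ax-Ay\|^2\quad\text{for all }x,y\in C.$$

Suppose that there is a sunny nonexpansive retraction $Q$ of $E$ onto $C$. Aoyama, Iiduka and Takahashi obtained a weakly convergent method [1] and a strongly convergent method [2] for such operators. Yao, Noor, Noor and Liou [19] then proposed the scheme
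$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)Q\big[\beta_nu+(1-\beta_n)Q(x_n-\lambda_nAx_n)\big]. \tag{2}$$
Their Theorem 1 gives $x_n\to Q'u$, where $Q'$ is the sunny nonexpansive retraction onto $S(C,A)\ne\emptyset$. There $E$ is uniformly convex and 2-uniformly smooth, with smoothness constant $K$, and $J$ is weakly sequentially continuous. The sequence $\{\alpha_n\}$ stays away from $0$ and $1$ (see Remark 1), and
$$\beta_n\to0,\qquad \sum\beta_n=\infty,\qquad 0<\inf\lambda_n\le\sup\lambda_n\le\alpha/K^2,\qquad \lambda_{n+1}-\lambda_n\to0 .$$

Some of these assumptions have been removed for related schemes. Suzuki [16] showed that the two conditions on $\beta_n$ suffice for a single averaged mapping. López, Martín-Márquez, Wang and Xu [9] treated anchored forward–backward methods in uniformly convex, $q$-uniformly smooth spaces, with steps bounded away from zero. Aoyama and Toyoda [3] treated strongly nonexpansive sequences in uniformly convex spaces with a uniformly Gâteaux differentiable norm. They need a condition linking the sequence to one nonexpansive mapping, which for $Q(I-\lambda_nA)$ comes from $\inf\lambda_n>0$.

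In Hilbert spaces more is known. May [11] studied the Tikhonov-regularized gradient projection method under mild parameter conditions. The closest result to ours is that of Sulaver [15], who considers an implicit resolvent scheme in Hilbert space. For cocoercive variational inequalities she proves that $\beta_n=o(\lambda_n)$ is sufficient, even allowing exceptional indices of finite total anchor weight, and that the exponent of $\lambda_n$ is sharp. Her argument rests on paramonotonicity (see [8]), which for the normal cone of a convex set is immediate from the linearity of $J$.

In this paper we characterize the parameters for which (2) always converges to $Q'u$. We assume that $E$ satisfies one of the following conditions:

- **(E1)** $E$ is 2-uniformly smooth;
- **(E2)** $E$ is uniformly convex and its norm is uniformly Gâteaux differentiable.

We also assume that $I-\Lambda A$ is nonexpansive, $0\le\lambda_n\le\Lambda$ and $\limsup(1-\alpha_n)\lambda_n<\Lambda$. The setting of [19] is included, with $\Lambda=\alpha/K^2$. Theorem 1 gives three conditions that are sufficient, and Theorem 2 shows that they are necessary for convergence on all such problems. They hold, for example, if
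$$\beta_n/\lambda_n\to0\qquad\text{and}\qquad\sum(1-\alpha_n)\beta_n=\infty .$$

These two conditions do not suffice for general accretive inclusions, even in the plane (Remark 3), so the proof must use the special form of (1). The main new tools are Lemmas 4–6. They replace paramonotonicity when $J$ is nonlinear, and Lemmas 5 and 6 do so without strict convexity. We do not know whether Theorem 1 holds in uniformly smooth spaces that satisfy neither (E1) nor (E2).

## 2. Preliminaries

Throughout, $E$ satisfies (E1) or (E2), $C$ is a nonempty closed convex subset of $E$, and $Q$ is a sunny nonexpansive retraction of $E$ onto $C$. Recall that a retraction $Q$ is sunny if $Q(Qx+t(x-Qx))=Qx$ for all $t\ge0$. We put $jx=Jx/\|x\|$ for $x\neq0$. The modulus of smoothness of $E$ is denoted by $\rho$, so (E1) means that $\rho(t)\le ct^2$ for some $c$.

We use the following standard facts. The space $E$ is reflexive, and for each $b\in E$ the function $\langle b,J\cdot\rangle$ is uniformly continuous on bounded sets. For all $x,y\in E$,
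$$\|x\|^2+2\langle y,Jx\rangle\le\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle. \tag{3}$$
Under (E1) the dual $E^*$ is uniformly convex, and there is $\kappa>0$ such that
$$\|x+y\|^2\le\|x\|^2+2\langle y,Jx\rangle+\kappa\|y\|^2,\qquad \|Jx-Jy\|\le\kappa\|x-y\|; \tag{4}$$
see [18]. In the notation of [19] one may take $\kappa=2K^2$. Uniform convexity is always used in the following form: if $\{r_i\}$ is bounded, $\|x_i\|,\|y_i\|\le r_i$ and $\|x_i+y_i\|\ge2r_i-o(1)$, then $x_i-y_i\to0$.

If $I-\Lambda A$ is nonexpansive, then $A$ is accretive and Lipschitz, and $I-\lambda A$ is nonexpansive for $0\le\lambda\le\Lambda$. By (4), under (E1) every $\alpha$-inverse strongly accretive operator has this property with $\Lambda=2\alpha/\kappa$.

**Lemma 1** (see [6, Lemma 1.13.1]). *A retraction $P$ of $E$ onto a set $D$ is sunny and nonexpansive if and only if $\langle x-Px,J(y-Px)\rangle\le0$ for all $x\in E$ and $y\in D$. In that case this inequality determines the point $Px\in D$ uniquely.*

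Hence $p\in S(C,A)$ implies $p=Q(p-\lambda Ap)$ for all $\lambda\ge0$. Adding two instances of the inequality gives
$$\|Qx-Qx'\|^2\le\langle x-x',J(Qx-Qx')\rangle. \tag{5}$$
Therefore, for all $x,x',b\in E$,
$$\|Qx-Qx'\|^2\le\|x-x'+b\|^2-2\langle b,J(Qx-Qx')\rangle. \tag{6}$$

**Lemma 2** (see [13] for (E1) and [17] for (E2)). *Let $T$ be an $m$-accretive operator in $E$ that has a zero. For each $u\in E$, the points $(I+tT)^{-1}u$ converge strongly to a zero of $T$ as $t\to\infty$.*

We record the standard consequence for (1).

**Lemma 3.** *Let $A:C\to E$ be Lipschitz and accretive with $S(C,A)\ne\emptyset$. Then there is a sunny nonexpansive retraction $Q'$ of $E$ onto $S(C,A)$. For $u\in E$ and $\theta>0$ there is a unique $p_\theta\in C$ with*
$$\langle\theta(u-p_\theta)-Ap_\theta,J(y-p_\theta)\rangle\le0\quad\text{for all }y\in C, \tag{7}$$
*and $p_\theta\to Q'u$ as $\theta\to0$.*

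**Proof.** For $x\in C$ let $N(x)$ be the cone of all $z$ with $\langle z,J(y-x)\rangle\le0$ for every $y\in C$. The operator $T=A+N$ is accretive, and its set of zeros is $S(C,A)$. For small $t>0$ the map $x\mapsto Q(u-tAx)$ is a contraction of $C$, and its fixed point satisfies $u\in x+tTx$. So $T$ is $m$-accretive.

Condition (7) says that $p_\theta=(I+\theta^{-1}T)^{-1}u$. By Lemma 2, $p_\theta$ converges to a point $Q'u\in S(C,A)$. For $z\in S(C,A)$, accretivity gives $\langle u-p_\theta,J(z-p_\theta)\rangle\le0$. Now let $\theta\to0$ and apply Lemma 1. □

In the setting of Lemma 3 we write $p=Q'u$, $a=Ap$ and
$$h(x)=\langle u-p,J(x-p)\rangle,\qquad h_\theta(x)=\langle u-p_\theta,J(x-p_\theta)\rangle .$$
Then $h$ is uniformly continuous on bounded sets, and $h_\theta\to h$ uniformly on bounded sets as $\theta\to0$. For $x\in C$ we also put
$$D(x)=\langle Ax,J(x-p)\rangle=\langle Ax-a,J(x-p)\rangle+\langle a,J(x-p)\rangle. \tag{8}$$
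Both terms on the right are nonnegative.

The next lemma shows that, under (E2), approximate solutions can be recognized by a test against the single point $p$.

**Lemma 4.** *In the setting of Lemma 3, assume (E2). Let $\{x_i\}\subset C$ be bounded, with $Ax_i\to a$ and $\langle a,J(x_i-p)\rangle\to0$. Then*
$$\liminf_i\langle Ax_i,J(y-x_i)\rangle\ge0\quad\text{for all }y\in C,\qquad\text{and}\qquad\limsup_i h(x_i)\le0 .$$

**Proof.** After a translation, $p=0$. It suffices to treat subsequences along which $\|x_i\|\to r$. The case $r=0$ follows by continuity, so let $r>0$. For small $\varepsilon>0$ put
$$g_i=\varepsilon^{-1}Q(\varepsilon x_i-\varepsilon a),\qquad z_i=(1-\varepsilon)x_i+\varepsilon a .$$
Since $Q(-\varepsilon a)=0$, we have $\|g_i\|\le\|x_i\|$. Since $Qx_i=x_i$, for large $i$ we have
$$\|x_i\|-\varepsilon\langle g_i,jx_i\rangle\le\|x_i-\varepsilon g_i\|\le\|z_i\|\le(1-\varepsilon)\|x_i\|+\varepsilon\langle a,jz_i\rangle .$$
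Thus $\langle g_i,jx_i\rangle\ge\|x_i\|-\langle a,jz_i\rangle$. Uniform continuity of $\langle a,J\cdot\rangle$ gives $\lim_{\varepsilon\to0}\limsup_i|\langle a,jz_i\rangle|=0$. By uniform convexity,
$$\lim_{\varepsilon\to0}\limsup_i\|g_i-x_i\|=0 .$$

For $y\in C$ we have $\varepsilon y\in C$, so Lemma 1 yields
$$\langle a,J(y-g_i)\rangle\ge\langle x_i-g_i,J(y-g_i)\rangle .$$
Letting $i\to\infty$ and then $\varepsilon\to0$, we obtain $\liminf_i\langle a,J(y-x_i)\rangle\ge0$. This proves the first assertion.

By (7) and accretivity, $\theta h_\theta(x_i)\le\langle Ax_i,J(x_i-p_\theta)\rangle$. The first assertion with $y=p_\theta$ gives $\limsup_ih_\theta(x_i)\le0$. Let $\theta\to0$. □

Without uniform convexity we cannot conclude that $g_i$ is near $x_i$. Instead we construct points at distance $O(\varepsilon)$ from $p$ that solve the inequality for the constant operator $a$ up to an error much smaller than $\varepsilon$. In the next two lemmas we assume (E1), that $0\in C$, and that $a\in E$ satisfies $\langle a,Jy\rangle\ge0$ for all $y\in C$.

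**Lemma 5.** *Let $v\in C$, $\|v\|=r>0$ and $\langle a,Jv\rangle=0$. For every $\zeta>0$ there are $\varepsilon\in(0,\zeta)$ and $b\in E$ such that*
$$\varepsilon b\in C,\qquad\|b\|\le r+\zeta,\qquad\langle b,Jv\rangle\ge r^2-\zeta,\qquad\langle a,J(y-\varepsilon b)\rangle\ge-\zeta\varepsilon \tag{9}$$
*for all $y\in C$.*

**Proof.** Let $W$ be the closure of the convex cone $\bigcup_{t>0}tC$. Let $G_0x$ be the weak limit of the bounded sequence $nQ(x/n)$ along a fixed free ultrafilter. Then $G_0$ is nonexpansive and maps $E$ into $W$. It fixes every point of $\bigcup_{t>0}tC$, and hence every point of $W$. Lemma 3, applied to the operator $I-G_0$ on $E$, provides a sunny nonexpansive retraction $P$ of $E$ onto $W$. Since $\langle a,Jy\rangle\ge0$ on $W$, we have $P(-a)=0$.

Define $Gy=P(y-a)$ and
$$\Phi=\{y\in E:\|y\|\le r,\ \langle y,Jv\rangle\ge r^2\}.$$
The set $\Phi$ is closed and convex and contains $v$. We show that $G(\Phi)\subset\Phi$. Let $y\in\Phi$. Since $G0=0$, we have $\|Gy\|\le r$. Since $P(tv)=tv$ for $t>0$,
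$$\|tv-Gy\|-tr\le\|tv-(y-a)\|-tr .$$
Letting $t\to\infty$ gives $\langle Gy,Jv\rangle\ge\langle y-a,Jv\rangle\ge r^2$, so $Gy\in\Phi$.

It follows that the fixed point of the contraction $y\mapsto(\theta v+Gy)/(1+\theta)$ lies in $\Phi$. By Lemma 3, applied to $I-G$ on $E$, these points converge as $\theta\to0$ to a fixed point $b_0\in\Phi$ of $G$. Thus $b_0=P(b_0-a)\in W$, and by Lemma 1
$$\langle a,J(y-b_0)\rangle\ge0\quad\text{for all }y\in W .$$

Choose $b\in\bigcup_{t>0}tC$ with $\|b-b_0\|\le\zeta/(1+r+\kappa\|a\|)$, and then $\varepsilon\in(0,\zeta)$ with $\varepsilon b\in C$. The second and third conditions in (9) hold because $b_0\in\Phi$. For $y\in C$ we have $y/\varepsilon\in W$, so (4) gives
$$\langle a,J(y-\varepsilon b)\rangle=\varepsilon\langle a,J(y/\varepsilon-b)\rangle\ge-\varepsilon\kappa\|a\|\,\|b-b_0\|\ge-\zeta\varepsilon .\qquad\square$$

**Lemma 6.** *Let $v_i\in C$, $\|v_i\|\to r>0$ and $\langle a,Jv_i\rangle\to0$. For all $R,\zeta>0$ there is $\varepsilon\in(0,\zeta)$ with the following property. For infinitely many $i$ there is $b_i\in E$ such that (9) holds, with $v=v_i$ and $b=b_i$, for all $y\in C$ with $\|y\|\le R$.*

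**Proof.** Let $\widetilde E$ be the ultrapower of $E$ along a free ultrafilter $\mathcal U$ on $\mathbb N$ (see [7]). Its modulus of smoothness is at most $\rho$, so it satisfies (E1). Its duality mapping is given by
$$\langle[y_i],J[x_i]\rangle=\lim_{\mathcal U}\langle y_i,Jx_i\rangle,$$
because the functional on the right has norm at most $\|[x_i]\|$ and takes the value $\|[x_i]\|^2$ at $[x_i]$.

Let $\widetilde C$ be the convex set of classes of bounded sequences in $C$. The map $[x_i]\mapsto[Qx_i]$ is a nonexpansive retraction onto $\widetilde C$, so $\widetilde C$ is closed. By Lemma 1 this retraction is sunny.

Apply Lemma 5 to $\widetilde C$, $[a]$ and $[v_i]$, with $\zeta/2$ in place of $\zeta$. We obtain $\varepsilon$ and $[b_i]$, and we may choose the representatives so that $\varepsilon b_i\in C$. The second and third conditions in (9) then hold for a set of indices in $\mathcal U$.

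Suppose that the last condition failed on a set of indices in $\mathcal U$. Choosing violating points $y_i\in C$ with $\|y_i\|\le R$, we would get $[y_i]\in\widetilde C$ with $\langle[a],J([y_i]-\varepsilon[b_i])\rangle\le-\zeta\varepsilon$. This contradicts the choice of $[b_i]$. □

**Lemma 7.** *Assume (E1). Let $\|g\|\le\|v\|$, $0\le\mu<1$ and $v_\mu=(1-\mu)v+\mu g$. Then, for every $q\in E$,*
$$\|v_\mu-q\|^2\le\|v-q\|^2+\frac{\mu}{1-\mu}\big(\|v\|^2-\|v_\mu\|^2+\kappa\|q\|^2\big).$$

**Proof.** Put $f=J(v_\mu-q)$. By (3),
$$\|v_\mu-q\|^2-\|v-q\|^2\le2\langle v_\mu-v,f\rangle=\frac{2\mu}{1-\mu}\langle g-v_\mu,f\rangle .$$
We have $2\langle g,f\rangle\le\|v\|^2+\|f\|^2$. By (4),
$$2\langle v_\mu,f\rangle=2\|f\|^2+2\langle q,f\rangle\ge\|f\|^2+\|v_\mu\|^2-\kappa\|q\|^2 .$$
Subtracting the last two estimates gives the result. □

## 3. Main results

We use the algorithm of [19] with a wider range of parameters.

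**Algorithm 1.** *Let $\Lambda>0$, $\alpha_n\in[0,1]$, $\beta_n\in[0,1)$ and $\lambda_n\in[0,\Lambda]$. Put*
$$s_n=1-\alpha_n,\qquad\gamma_n=s_n\beta_n,\qquad\tau_n=s_n\lambda_n,$$
*and assume that $\limsup\tau_n<\Lambda$. Given $u\in E$ and $x_0\in C$, define $\{x_n\}$ by (2).*

Thus $\gamma_n$ is the effective weight of the anchor and $\tau_n$ is the effective step size. For nonnegative sequences we write $\{b_n\}\prec\{c_n\}$ if
$$\lim_{n\to\infty}\ \sup_{m\ge n}\ \frac{b_n+\dots+b_m}{1+c_n+\dots+c_m}=0 .$$
This holds, for instance, if $b_n=o(c_n)$. Our conditions are:

(i) $\sum\gamma_n=\infty$;

(ii) $\{\gamma_n\}\prec\{\tau_n\}$;

(iii) $\{\beta_n\gamma_n\}\prec\{\gamma_n\}$.

**Theorem 1.** *Let $E$ satisfy (E1) or (E2), and let $Q$ be a sunny nonexpansive retraction of $E$ onto a nonempty closed convex set $C$. Let $A:C\to E$ be such that $I-\Lambda A$ is nonexpansive and $S(C,A)\ne\emptyset$. Assume (i) and (ii), and assume that $u\in C$ or that (iii) holds. Then the sequence of Algorithm 1 converges strongly to $Q'u$, where $Q'$ is the sunny nonexpansive retraction of $E$ onto $S(C,A)$.*

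**Proof.** Fix one of (E1), (E2) that holds. After a translation, $p=Q'u=0$, so that $h(x)=\langle u,Jx\rangle$ and $a=A0$. Dropping finitely many terms, we may assume that $\tau_n\le\sigma^2\Lambda$ for all $n$, with $0<\sigma<1$. Choose $R>\max\{\|x_0\|,\|u\|\}$, and put
$$B=\{y\in C:\|y\|\le R\},\qquad M=\sup_{y\in B}\|Ay\|<\infty .$$

We first study the iteration without its anchor. A *move* from $y\in B$ is given by $s\in[0,1]$ and $\lambda\in[0,\Lambda]$ with $\tau:=s\lambda\le\sigma^2\Lambda$. Note that $s\le\sigma$ or $\lambda\le\sigma\Lambda$. We put
$$w=Q(y-\lambda Ay),\qquad y^+=(1-s)y+sw,\qquad\Delta=\|y\|^2-\|y^+\|^2,$$
and call $\tau$ the *duration* and $\Delta$ the *loss* of the move. Since $Q(-\lambda a)=0$,
$$\|w\|\le\|y-\lambda(Ay-a)\|\le\|y\|. \tag{10}$$
So $w,y^+\in B$ and $\Delta\ge0$. Convexity of $\|\cdot\|^2$, and (6) with $x'=0$ and $b=\lambda Ay$, give
$$\Delta\ge s(\|y\|^2-\|w\|^2)\ge2\tau\langle Ay,Jw\rangle. \tag{11}$$
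Also $\|y^+-y\|\le M\tau$. Let $d(y,w)=\|Jy-Jw\|$ in case (E1), and $d(y,w)=\|y-w\|$ in case (E2). In both cases $|h(y)-h(w)|$ tends to zero with $d(y,w)$, uniformly on $B$.

*Step 1. For every $\eta>0$ there is $\delta>0$ such that every move with $\Delta<\delta s$ satisfies $d(y,w)\le\eta$.*

Otherwise there is a sequence of moves with $s>0$, $\Delta/s\to0$ and $d(y,w)>\eta$. We suppress its index. Put $r=\|y\|$, so that $r>\eta/2$. By (11),
$$r-\|y^+\|\le\Delta/r=s\cdot o(1),\qquad r-\|w\|=o(1).$$
We claim that there are functionals $f$ of norm one with
$$\langle y,f\rangle\ge r-o(1),\qquad\langle w,f\rangle\ge r-o(1). \tag{12}$$

If $s\le\sigma$, take $f=jy^+$. Then
$$(1-s)(r-\langle y,f\rangle)+s(r-\langle w,f\rangle)=r-\|y^+\| ,$$
and both terms on the left are nonnegative. This gives (12).

If $\lambda\le\sigma\Lambda$, put
$$\mu=\lambda/\Lambda\le\sigma,\qquad g=y-\Lambda(Ay-a). \tag{13}$$
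Then $\|g\|\le r$ and $y-\lambda(Ay-a)=(1-\mu)y+\mu g$. Take $f=jw$. By (5),
$$\|w\|\le\langle(1-\mu)y+\mu g,f\rangle\le r-(1-\sigma)(r-\langle y,f\rangle),$$
and (12) follows again.

In case (E2), (12) gives $y-w\to0$. In case (E1), it gives $\|Jy+rf\|\ge2r-o(1)$ and $\|Jw+rf\|\ge2r-o(1)$. Since $E^*$ is uniformly convex, $Jy-Jw\to0$. Both conclusions contradict $d(y,w)>\eta$.

*Step 2. Assume (E1). There is a constant $c=c(\sigma,\Lambda,\kappa)$ with the following property. If $q\in C$, $\xi\ge0$ and $\langle a,J(z-q)\rangle\ge-\xi$ for all $z\in B$, then every move satisfies*
$$\|y^+-q\|^2\le\|y-q\|^2+c(\Delta+\tau\|q\|^2)+2\tau\xi. \tag{14}$$

If $\lambda>\sigma\Lambda$, then $s\le\sigma$ and $s\le\tau/(\sigma\Lambda)$. So (14) follows from Lemma 7 with $v=y$, $g=w$ and $\mu=s$.

If $\lambda\le\sigma\Lambda$, take $\mu$ and $g$ from (13). We apply (6) with $x'=q$ and $b=\lambda a$, and then Lemma 7 and (10):
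$$\begin{aligned}\|w-q\|^2&\le\|(1-\mu)y+\mu g-q\|^2+2\lambda\xi\\&\le\|y-q\|^2+\frac{\mu}{1-\sigma}\big(\|y\|^2-\|w\|^2+\kappa\|q\|^2\big)+2\lambda\xi .\end{aligned}$$
Multiply by $s$, add $(1-s)\|y-q\|^2$, and use convexity and (11). This gives (14).

A *path* is a finite sequence $y_0,\dots,y_m$ in $B$ with $y_{k+1}=y_k^+$. The data of its $k$-th move are denoted by $w_k$, $\Delta_k$, $\bar s_k$ and $\bar\tau_k$. The duration and the loss of a path are the sums of those of its moves.

*Step 3. For every $\eta>0$ there are $L,\delta>0$ such that every path with $h(y_0)\ge\eta$ and duration at least $L$ has loss at least $\delta$.*

Choose $\theta>0$ with $|h_\theta-h|\le\eta/4$ on $B$. Then choose $L\ge1$ with
$$\theta\eta L>(R+\|p_\theta\|)^2. \tag{15}$$
Suppose that no $\delta$ works. Then for each $i\ge1$ there is a path with $h(y_0)\ge\eta$, loss at most $i^{-2}$ and duration at least $L$. By truncation we may assume that its duration is at most $L+\Lambda$. We suppress the index $i$; all limits refer to $i\to\infty$. Note that $\|y_0\|$ is bounded away from zero.

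The moves with $\bar\tau_0+\dots+\bar\tau_{k-1}<1/i$ have total duration at least $1/i$. So one of them satisfies $\bar\tau_k>0$ and $\Delta_k\le\bar\tau_k/i$. For this $k$ we have $\|y_k-y_0\|\le M/i$ and $\Delta_k/\bar s_k\le\Lambda/i$. By Step 1 and (11),
$$y_k-y_0\to0,\qquad d(y_k,w_k)\to0,\qquad\limsup\langle Ay_k,Jw_k\rangle\le0. \tag{16}$$

*Case (E2).* By (16), $w_k-y_0\to0$ and $D(w_k)\to0$. So both terms in (8) tend to zero at $w_k$. The vector $g=w_k-\Lambda(Aw_k-a)$ satisfies $\|g\|\le\|w_k\|$ and $\langle g,Jw_k\rangle=\|w_k\|^2-o(1)$. Uniform convexity gives $g-w_k\to0$, that is, $Aw_k\to a$. By Lemma 4, $\limsup h(w_k)\le0$. This contradicts $h(y_0)\ge\eta$.

*Case (E1).* By (16), $D(y_0)\to0$, and hence $\langle a,Jy_0\rangle\to0$. We first show that
$$\max_l\|Jy_l-Jy_0\|\to0. \tag{17}$$
If not, we pass to a subsequence along which $\|y_0\|\to r>0$ and, for suitable $l=l(i)$, the numbers $\|Jy_l-Jy_0\|$ are bounded away from zero.

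Fix $\zeta\in(0,1)$ and apply Lemma 6 to the points $y_0$. We obtain $\varepsilon\in(0,\zeta)$ and, for infinitely many $i$, a vector $b=b_i$ satisfying (9) on $B$. Summing (14) with $q=\varepsilon b$ and $\xi=\zeta\varepsilon$ gives
$$\|y_l-\varepsilon b\|^2\le\|y_0-\varepsilon b\|^2+ci^{-2}+(L+\Lambda)(c\varepsilon^2\|b\|^2+2\zeta\varepsilon).$$
By (3) and (4),
$$\begin{aligned}\|y_l-\varepsilon b\|^2&\ge\|y_l\|^2-2\varepsilon\langle b,Jy_l\rangle,\\ \|y_0-\varepsilon b\|^2&\le\|y_0\|^2-2\varepsilon\langle b,Jy_0\rangle+\kappa\varepsilon^2\|b\|^2 .\end{aligned}$$
Since $\|y_0\|^2-\|y_l\|^2\le i^{-2}$, $\varepsilon<\zeta$ and $\|b\|\le r+1$, it follows that
$$\langle b,Jy_l\rangle\ge\langle b,Jy_0\rangle-c_1\zeta-\frac{1+c}{2\varepsilon i^2},$$
where $c_1$ does not depend on $\zeta$, $\varepsilon$ or $i$. With (9), we get
$$\limsup_i\|Jy_l+Jy_0\|\ge\frac{2r^2-(2+c_1)\zeta}{r+\zeta}.$$
As $\zeta$ is arbitrary, this upper limit is at least $2r$. But $\|Jy_l\|\le\|Jy_0\|\to r$, so this contradicts the uniform convexity of $E^*$. Thus (17) holds.

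By Step 1 there is $\delta'>0$ such that $\Delta_k\ge\delta'\bar s_k$ whenever $|h(w_k)-h(y_k)|>\eta/8$. Such moves have total duration at most $\Lambda/(\delta'i^2)$. For all other moves, (17) gives $h_\theta(w_k)\ge5\eta/8-o(1)$, uniformly in $k$. Since $h_\theta$ is bounded on $B$,
$$\sum_k\bar\tau_kh_\theta(w_k)\ge\eta L/2\quad\text{for large }i. \tag{18}$$

On the other hand, (7) and Lemma 1 give $p_\theta=Qx'$ for $x'=p_\theta-\lambda Ap_\theta+\lambda\theta(u-p_\theta)$. Using (6) with $b=\lambda\theta(u-p_\theta)$, and then convexity, we see that every move satisfies
$$\|y^+-p_\theta\|^2\le\|y-p_\theta\|^2-2\theta\tau h_\theta(w).$$
Summing along the path and using (18), we get $\theta\eta L\le\|y_0-p_\theta\|^2$. This contradicts (15), and Step 3 is proved.

We now return to the algorithm. From here on, $w_n$, $x_n^+$ and $\Delta_n$ refer to the move from $x_n$ with parameters $(s_n,\lambda_n)$. Put
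$$z_n=Q[\beta_nu+(1-\beta_n)w_n],\qquad V_n=\|x_n\|^2 .$$
Then $x_{n+1}=(1-s_n)x_n+s_nz_n$, and by induction $x_n,z_n\in B$. Since $\|z_n-w_n\|\le2R\beta_n$,
$$\|x_{n+1}-x_n^+\|\le2R\gamma_n,\qquad V_{n+1}\le V_n-\Delta_n+4R^2\gamma_n. \tag{19}$$
By (6) with $x'=0$ and $b=-\beta_nu$,
$$\|z_n\|^2\le(1-\beta_n)^2\|w_n\|^2+2\beta_nh(z_n). \tag{20}$$
Condition (ii) implies that $\gamma_n\to0$. Together with (i), it also implies that $\sum\tau_n=\infty$.

*Step 4. For every $\eta>0$ there is $M_1\ge0$, with $M_1=0$ if $u\in C$, such that for all large $n$*
$$V_{n+1}\le V_n+\gamma_n\big(2h(x_n)+\eta-V_n+M_1\beta_n\big). \tag{21}$$

By Step 1 there is $\delta_1>0$ such that $\Delta_n<\delta_1s_n$ implies $|h(w_n)-h(x_n)|\le\eta/4$. Choose $\beta_*>0$ so small that $7R^2\beta_*\le\delta_1$, and that $|h(x)-h(x')|\le\eta/4$ whenever $x,x'\in B$ and $\|x-x'\|\le2R\beta_*$. Note that $2h(x_n)+\eta-V_n\ge-3R^2$. There are four cases.

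- If $\beta_n\le\beta_*$ and $\Delta_n\ge\delta_1s_n$, then $\Delta_n\ge7R^2\gamma_n$. So (19) gives (21) with $M_1=0$.
- If $\beta_n\le\beta_*$ and $\Delta_n<\delta_1s_n$, then $h(z_n)\le h(x_n)+\eta/2$. By (20) and convexity, $V_{n+1}\le(1-\gamma_n)V_n+2\gamma_nh(z_n)$. So (21) holds with $M_1=0$.
- If $\beta_n>\beta_*$ and $u\notin C$, then (19) gives (21) with $M_1=7R^2/\beta_*$.
- If $\beta_n>\beta_*$ and $u\in C$, then $x_{n+1}=(1-s_n)x_n+(s_n-\gamma_n)w_n+\gamma_nu$. By (3), $V_{n+1}\le(1-\gamma_n)V_n+2\gamma_nh(x_{n+1})$. Moreover, $\|x_{n+1}-x_n\|\le2R\gamma_n/\beta_*\le2R\beta_*$ for large $n$. So (21) holds with $M_1=0$.

*Step 5. $V_n\to0$.*

Fix $\eta>0$, and take $L$, $\delta$ and $M_1$ from Steps 3 and 4. To each $n$ we assign an index $n'>n$. If $h(x_n)\ge\eta$, let $n'$ be the least index with $\tau_n+\dots+\tau_{n'-1}\ge L$. Otherwise let $n'=n+1$. Put $\Gamma_n=\gamma_n+\dots+\gamma_{n'-1}$.

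Since $\tau_n+\dots+\tau_{n'-1}\le L+\Lambda$, condition (ii) gives $\Gamma_n\to0$. Hence, by (19), for large $n$,
$$V_k\le V_n+\eta\qquad(n\le k\le n'). \tag{22}$$
We claim that, for large $n$,
$$V_n\ge4\eta\quad\Longrightarrow\quad V_{n'}\le V_n+\sum_{k=n}^{n'-1}\gamma_k(M_1\beta_k-\eta). \tag{23}$$

If $h(x_n)<\eta$, this follows from (21). If $h(x_n)\ge\eta$, consider the path that starts at $x_n$ and uses the parameters $(s_k,\lambda_k)$ for $n\le k<n'$. Each map $y\mapsto y^+$ is nonexpansive, so by (19) the endpoint of this path is within $2R\Gamma_n$ of $x_{n'}$. Step 3 therefore gives
$$V_{n'}\le V_n-\delta+4R^2\Gamma_n\le V_n-\eta\Gamma_n$$
for large $n$. This proves (23).

Either $M_1=0$ or (iii) holds. In both cases, for large $n$ and all $m\ge n$,
$$\sum_{k=n}^m\gamma_k(M_1\beta_k-\eta)\le\frac\eta2\Big(1-\sum_{k=n}^m\gamma_k\Big). \tag{24}$$

Take $n_0$ large and put $n_{i+1}=n_i'$. By (23), (24) and (i), we have $V_{n_i}<4\eta$ for some $i$. Consider any later maximal run of consecutive indices $i$ with $V_{n_i}\ge4\eta$. By (22), its first value is at most $5\eta$. By (23) and (24), all its values are at most $6\eta$. Applying (22) once more gives $\limsup V_n\le7\eta$. Since $\eta$ is arbitrary, $x_n\to Q'u$. □

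We next show that the three conditions cannot be weakened.

**Theorem 2.** *Let the parameters be as in Algorithm 1.*

*(a) Fix a space $E\neq\{0\}$ satisfying (E1) or (E2). Then $x_n\to Q'u$ for all $C$ and $A$ as in Theorem 1 and all $u,x_0\in C$ if and only if (i) and (ii) hold.*

*(b) We have $x_n\to Q'u$ for all $E$, $C$ and $A$ as in Theorem 1, all $u\in E$ and all $x_0\in C$ if and only if (i), (ii) and (iii) hold. These conditions already follow from convergence to $Q'u$ for all such problems in the Euclidean plane.*

**Proof.** Sufficiency is Theorem 1.

For the necessity of (i), take $C=E$, $A=0$ and $x_0\ne u$. Then $Q'u=u$ and $x_n-u=\prod_{k<n}(1-\gamma_k)(x_0-u)$. Since each $\gamma_k<1$, convergence to $u$ forces (i).

For (ii), take $C=E$, $A=I/\Lambda$ and $x_0=u\ne0$. Then $Q'u=0$ and $x_n=e_nu$, where $e_n\in[0,1]$ and
$$e_{n+1}=e_n+\gamma_n(1-e_n)-(1-\beta_n)\tau_ne_n/\Lambda .$$
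Put $\varepsilon_n=\sup_{k\ge n}e_k$. Summation gives
$$(1-\varepsilon_n)\sum_{k=n}^m\gamma_k\le\varepsilon_n\Big(1+\Lambda^{-1}\sum_{k=n}^m\tau_k\Big).$$
So $e_n\to0$ implies (ii).

For (iii), fix $t>0$. In the Euclidean plane take
$$C=\{(\xi,\omega):\xi+\omega\le t\},\qquad A(\xi,\omega)=(0,\omega/\Lambda),\qquad u=(0,1),\qquad x_0=0 .$$
Then $S(C,A)=\{(\xi,0):\xi\le t\}$ and $Q'u=0$. Suppose that $x_n=(\xi_n,\omega_n)\to0$.

For large $n$, both coordinates of $x_n-\lambda_nAx_n$ have absolute value at most $t/2$. So this point lies in $C$ and equals $w_n$. The coordinates of $\beta_nu+(1-\beta_n)w_n$ then have sum at least $\beta_n-t$. Hence projection onto $C$ lowers the first coordinate by at least $\frac12(\beta_n-2t)_+$, and
$$\xi_{n+1}\le(1-\gamma_n)\xi_n-\tfrac12s_n(\beta_n-2t)_+ .$$
Since $\beta^2\le2t\beta+(\beta-2t)_+$ for $\beta\in[0,1]$, we obtain
$$\beta_n\gamma_n\le3t\gamma_n+2(\xi_n-\xi_{n+1}).$$
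Therefore $\sum_{k=n}^m\beta_k\gamma_k\le3t\big(1+\sum_{k=n}^m\gamma_k\big)$ for large $n$ and all $m\ge n$. As $t$ is arbitrary, (iii) follows. □

For the operators considered in [19], Theorem 1 gives the following.

**Corollary 1.** *Let $E$ be 2-uniformly smooth, let $C$ and $Q$ be as in Theorem 1, and let $A:C\to E$ be $\alpha$-inverse strongly accretive with $S(C,A)\ne\emptyset$. Let $\alpha_n\in[0,1]$, $\beta_n\in[0,1)$ and $\lambda_n\in(0,\alpha/K^2]$ satisfy*
$$\limsup(1-\alpha_n)\lambda_n<\alpha/K^2,\qquad\beta_n/\lambda_n\to0,\qquad\sum(1-\alpha_n)\beta_n=\infty .$$
*Then, for all $u\in E$ and $x_0\in C$, the sequence (2) converges strongly to $Q'u$.*

**Proof.** Take $\Lambda=\alpha/K^2$. Condition (i) is assumed, (ii) follows from $\beta_n/\lambda_n\to0$, and (iii) follows from $\beta_n\to0$. □

**Remark 1.** Corollary 1 contains the convergence to $Q'u$ asserted in [19, Theorem 1]. That statement is printed with $\limsup\alpha_n\le1$, but its proof uses $\limsup\alpha_n<1$. The printed condition allows $\sum\gamma_n<\infty$, and then convergence to $Q'u$ can fail by Theorem 2.

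Theorem 1 goes further than Corollary 1. For example, it applies to $\alpha_n=0$ and $\beta_n=1/(n+2)$, with $\lambda_n=\Lambda/2$ when $n$ is a perfect square and $\lambda_n=0$ otherwise.

**Remark 2.** The standing assumption $\limsup\tau_n<\Lambda$ cannot be dropped. Take $E=C=\mathbb R$, $A=2I/\Lambda$, $u=1$, $\alpha_n=0$ and $\lambda_n=\Lambda$. Let $\beta_n=1/(n+2)$ for even $n$ and $\beta_n=0$ for odd $n$. Then (i)–(iii) hold, but $x_{2n}\to-1$, whereas $S(C,A)=\{0\}$.

**Remark 3.** Theorem 1 becomes false if $Q(I-\lambda_nA)$ is replaced by the resolvent of a general maximal monotone operator. The following example is a discrete version of the rotation idea in [5]; compare [15]. In $\mathbb C$ take the operator $x\mapsto\mathrm ix$, whose only zero is $0$. Let $\lambda_n=1/(n+1)$, $x_0=1$ and
$$x_{n+1}=\beta_n+(1-\beta_n)(1+\mathrm i\lambda_n)^{-1}x_n .$$
The products $\pi_n=\prod_{k<n}(1+\mathrm i\lambda_k)$ are bounded, have modulus at least one, and wind around the origin infinitely often. So $\sum\lambda_n$ diverges over the set of $n$ with $\operatorname{Re}\pi_{n+1}\ge1/2$. Choose $\beta_n=o(\lambda_n)$, supported on this set, with $\sum\beta_n=\infty$. Since
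$$\pi_{n+1}x_{n+1}=\beta_n\pi_{n+1}+(1-\beta_n)\pi_nx_n,$$
we have $\operatorname{Re}(\pi_nx_n)\ge1/2$ for all $n$. Hence $x_n\not\to0$.

**Remark 4.** In a Hilbert space $Q'0$ is the solution of minimum norm. The corresponding assertion for Banach spaces in [19] is not correct in general. In $\mathbb R^2$ with the $\ell^4$ norm, take $A=0$ and $C=\{(1+t,2t):t\in\mathbb R\}$. If $e$ is a unit vector parallel to this line, then $Qx=(1,0)+\langle x-(1,0),Je\rangle e$. This gives $Q'0=Q0=(16/17,-2/17)$, whereas $(3/4,-1/2)\in C$ has smaller norm.

**Remark 5.** Step 1 is a variant of the strong nonexpansiveness of Bruck and Reich [4]. The division into cases according to whether the distance to $p$ decreases is in the spirit of Maingé [10]. The comparison with the points $p_\theta$ is the usual one for Halpern's iteration; see [12, 14].

## 4. Applications

Because the steps may tend to zero, they can be chosen without knowing any constant of $A$ or of $E$. This applies in particular to the strongly accretive Lipschitz operators of [19, Theorem 2], which are inverse strongly accretive.

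**Corollary 2.** *Let $E$, $C$ and $Q$ be as in Theorem 1. Suppose that $S(C,A)\ne\emptyset$ and that $I-\Lambda A$ is nonexpansive for some $\Lambda>0$. Let $\alpha_n\in[0,1]$, $\beta_n\in[0,1)$ and $\lambda_n>0$ satisfy*
$$\lambda_n\to0,\qquad\beta_n/\lambda_n\to0,\qquad\sum(1-\alpha_n)\beta_n=\infty. \tag{25}$$
*Then, for all $u\in E$ and $x_0\in C$, the sequence (2) converges strongly to $Q'u$.*

**Proof.** Apply Theorem 1, starting from an index beyond which $\lambda_n\le\Lambda/2$. □

When $E$ is not 2-uniformly smooth, (4) is unavailable, and we cannot use it to show that $I-\lambda A$ is nonexpansive. Lemma 4 still yields a convergence theorem for inverse strongly accretive operators, with one extra condition on the parameters.

**Theorem 3.** *Let $E$ be uniformly convex and uniformly smooth, let $C$ and $Q$ be as in Theorem 1, and let $A:C\to E$ be $\alpha$-inverse strongly accretive with $S(C,A)\ne\emptyset$. Let $\alpha_n\in[0,1]$, $\beta_n\in[0,1)$ and $\lambda_n>0$ satisfy (25), and suppose that $4\rho(\lambda_n/\alpha)\le\beta_n$ for all large $n$. Then, for all $u\in E$ and $x_0\in C$, the sequence (2) converges strongly to $Q'u$.*

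**Proof.** The operator $A$ is accretive and $1/\alpha$-Lipschitz, so Lemmas 3 and 4 apply. Normalize $p=0$, and define $w_n$, $z_n$ and $V_n$ as before. Inequality (20) remains valid, since it uses only (6).

The vector $e_n=\lambda_n(Ax_n-a)$ satisfies $\|e_n\|\le(\lambda_n/\alpha)\|x_n\|$. By accretivity, $\|x_n+e_n\|\ge\|x_n\|$. The definition of $\rho$ then gives, for large $n$,
$$\|w_n\|\le\|x_n-e_n\|\le\big(1+2\rho(\lambda_n/\alpha)\big)\|x_n\|\le(1+\beta_n/2)\|x_n\| .$$
Hence $(1-\beta_n)\|w_n\|\le(1-\beta_n/2)\|x_n\|$, and
$$\|x_{n+1}\|\le(1-\gamma_n/2)\|x_n\|+\gamma_n\|u\| .$$
So $\{x_n\}$ is bounded. Consequently $w_n-x_n\to0$ and $z_n-x_n\to0$.

Fix $\eta>0$. There is $c>0$ such that $D(x_n)\ge c$ whenever $h(x_n)\ge\eta$. Indeed, if $D(x_{n_i})\to0$, then (8) and inverse strong accretivity give the hypotheses of Lemma 4, so $\limsup h(x_{n_i})\le0$.

Let $n$ be large. If $h(x_n)<\eta$, then (20) gives
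$$\|z_n\|^2\le(1-\beta_n/2)V_n+4\eta\beta_n .$$
If $h(x_n)\ge\eta$, then (6) and the uniform continuity of $J$ on bounded sets give
$$\|w_n\|^2\le V_n-2\lambda_n\langle Ax_n,Jw_n\rangle\le V_n-c\lambda_n .$$
Since $\beta_n=o(\lambda_n)$, (20) now yields $\|z_n\|^2\le(1-\beta_n/2)V_n$. In both cases
$$V_{n+1}\le(1-\gamma_n/2)V_n+4\eta\gamma_n .$$
As $\sum\gamma_n=\infty$, we obtain $\limsup V_n\le8\eta$. Since $\eta$ is arbitrary, $V_n\to0$. □

**Remark 6.** In $L^r$ with $1<r<2$ we have $\rho(t)\le t^r/r$. Theorem 3 therefore applies with $\alpha_n=0$, $\lambda_n=(n+2)^{-c}$ and $\beta_n=(n+2)^{-b}$ whenever $0<c<b<rc$ and $b\le1$. We do not claim that the extra condition in Theorem 3 is necessary.
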